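# The complexity of generalized Nash Fairness solutions for multi-objective cut and constraint problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Baiou, Nguyen and Vo select solutions of bi-objective minimization problems by $\rho$-Nash Fairness ($\rho$-NF), and they ask for an efficiently computable counterpart with more objectives. We prove that, for any fixed number $d\ge3$ of minimized objectives, finding one $\rho$-NF solution of the minimum $s$-$t$ cut problem is PLS-complete. We then classify all problems defined by a fixed finite constraint language, with lists of allowed values and additive objectives, for every fixed choice of minimized and maximized objectives and of nonzero rational weights. Each case is polynomial, PLS-complete or NP-hard. Finally, we show that changing the definition does not help. Every selection rule that is scale invariant, pairwise, weakly efficient and determined by weighted sums selects only $\rho$-NF solutions, for some $\rho\ge0$. If the rule is computable on cuts in polynomial time, then at most two weights are positive, unless FP = PLS. All results concern exact solutions and costs encoded in binary.

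**KEYWORDS** Multi-Objective Optimization, Proportional Fairness, Weighted Sum Method, Minimum Cut, Local Search, Constraint Languages

## 1 | INTRODUCTION

This paper studies how hard it is to select one preferred solution of a discrete problem with several positive objectives. Nguyen, Baiou, Nguyen and Vo [19] proposed a criterion that does not depend on the units of the objectives. A solution is $\rho$-NF if no alternative makes the weighted sum of the relative changes negative. For two minimized objectives, they proved that such solutions exist and computed the two extreme ones by a sequence of weighted sums. They asked for a good bound on the length of that sequence, for an efficiently computable concept with more objectives, and for a theory in which some objectives are maximized.

The closest complexity results concern continuous problems. Minimizing a product of two linear functions over a polytope is NP-hard [17], but a $\rho$-NF solution satisfies only a first-order condition for the product. Finding a first-order point of a quadratic program is complete for CLS, a subclass of the local search class PLS [5]. Kontogiannis, Pagourtzis and Panageas [12] showed that this remains true with two negative eigenvalues, whereas the case of one is polynomial. Competitive division of divisible chores, which asks for a critical point of a product of costs, is CLS-complete when the number of agents is unbounded [14], [15]. Hollender and Zampetakis [9] embedded general local search in smooth functions of two variables that are given by programs. None of these results settles the discrete question with a fixed number of objectives. On the axiomatic side, related solutions for convex sets of losses are characterized in [16] and [3].

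We obtain three main results, for a fixed number of objectives and costs encoded in binary.

1. With at least three minimized objectives, finding any $\rho$-NF $s$-$t$ cut is PLS-complete, although each weighted sum is an ordinary minimum cut problem (Theorem 11).
2. For every finite constraint language, with lists and additive objectives, and every fixed vector of nonzero rational weights, we determine whether the problem is polynomial, PLS-complete or NP-hard (Theorem 13). With three or more minimized objectives, either all vertices of the convex hull of the outcomes can be listed in polynomial time, or finding a single $\rho$-NF solution is PLS-hard or NP-hard.
3. Unless FP = PLS, no symmetric rule for three or more minimized objectives that satisfies four basic properties of $\rho$-NF is computable on cuts in polynomial time (Theorem 14).

We also show that the extreme solutions of [19] are NP-hard to compute for cuts with two objectives (Theorem 12).

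The main tool is a cut problem of size polynomial in $\log W$ that represents the points $(x,x^2)$ for *all* integers $0\le x\le W$. Parametric cuts with superpolynomially many breakpoints go back to Carstensen [2]. Here the points must also be evenly spaced, since gaps would create unwanted $\rho$-NF solutions. We combine the doubling of variables used in roof duality [7] with a shifting argument in the spirit of [8].

Section 2 gives the definitions and treats existence. Section 3 contains the algorithms and Section 4 the hardness proofs. Section 5 gives the classification and the result on selection rules.

## 2 | GENERALIZED NASH FAIRNESS WITH SEVERAL OBJECTIVES

### 2.1 | Definitions

Let $\mathcal X$ be a finite feasible set with positive integer objectives $c=(c_1,\dots,c_d)$, bounded by an integer $U\ge2$ of polynomial bit length. Fix nonzero rational weights $\rho_1,\dots,\rho_d$. Objective $i$ is minimized if $\rho_i>0$ and maximized if $\rho_i<0$.

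**Definition 1** [$\rho$-NF solution] A solution $x\in\mathcal X$ is $\rho$-NF if

$$\delta(x,y):=\sum_{i=1}^d\rho_i\,\frac{c_i(y)-c_i(x)}{c_i(x)}\ge0\qquad\forall y\in\mathcal X.$$

The weights $(\rho,1)$ give the definition of [19]. Rescaling an objective changes nothing, so our constructions may use rational costs.

We add a constant objective $c_0=1$ of weight $\rho_0=-\sum_{i=1}^d\rho_i$. Let $n_+$ and $n_-$ be the numbers of positive and negative terms among $\rho_0,\dots,\rho_d$. Both are at least 1. If all objectives are minimized, then $n_+=d$ and $n_-=1$.

In the *cut problem*, $\mathcal X$ is the set of $s$-$t$ cuts of an undirected graph with $d$ nonnegative capacity functions. Every cut has positive capacities, and all of them are minimized. Our second model is the following.

**Definition 2** [$\Gamma$-problem] Let $\Gamma$ be a fixed finite set of relations on a finite domain $\mathcal D$, with $|\mathcal D|\ge2$. An instance has variables with values in $\mathcal D$, constraints from $\Gamma$, and a list of allowed values for each variable. Its objectives are $c_i(x)=\sum_u c_{iu}(x_u)$, with positive integers $c_{iu}(a)$.

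We use the dichotomy of Takhanov [22] (see also [11]): either the single-objective $\Gamma$-problem is NP-hard, or it is polynomial and some majority operation preserves $\Gamma$ and all lists. In the second case we call $\Gamma$ *tractable*. Feasibility and weighted sums of arbitrary signs are then polynomial, and we consider only feasible instances. By the theorem of Baker and Pixley [1], a relation preserved by a majority operation consists of all tuples consistent with its projections on one and two coordinates.

**Definition 3** [Corner] A *corner* consists of exactly three of the four pairs in a product of two 2-element sets. We say that $\Gamma$ *defines a corner* if the feasible set of some instance projects onto a corner on two of its variables.

For example, the Boolean relation $y\le z$ is a corner.

Finally, PLS [10] is the class of total search problems that reduce to LOCAL-OPT: given circuits for $\sigma,\pi:\{0,\dots,W\}\to\{0,\dots,W\}$, where $W=2^n-1\ge1$, find $v$ with $\pi(\sigma(v))\ge\pi(v)$. We write FP = PLS for the statement that this problem is polynomial.

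### 2.2 | Existence of $\rho$-NF solutions

The first lemma extends the existence argument of [19]. Put $\Pi(x)=\prod_i c_i(x)^{\rho_i}$.

**Lemma 1** *If $n_-=1$ and $\delta(x,y)<0$, then $\Pi(y)<\Pi(x)$. Hence a $\rho$-NF solution exists whenever $n_-=1$.*

**Proof** Let $\rho_j$ be the negative weight and $r_i=c_i(y)/c_i(x)$ for $0\le i\le d$. The numbers $\lambda_i=\rho_i/|\rho_j|$, $i\ne j$, are nonnegative and sum to 1. The hypothesis says that $\sum_{i\ne j}\lambda_ir_i<r_j$. The weighted AM-GM inequality gives $\prod_{i\ne j}r_i^{\lambda_i}<r_j$, that is, $\Pi(y)<\Pi(x)$. Thus every minimizer of $\Pi$ is $\rho$-NF. □

We will use the following observation twice. Suppose that vectors $a'_0,\dots,a'_d$ satisfy $\sum_{i=0}^d\rho_ia'_i=0$, and put $a_i=a'_i-a'_0$. Since $\sum_{i=0}^d\rho_i=0$ and $a_0=0$,

$$\sum_{i=1}^d\rho_ia_i=0,\qquad \sum_{i=1}^d\rho_ia_ia_i^{T}=\sum_{i=0}^d\rho_ia'_i(a'_i)^{T}.\tag{1}$$

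**Proposition 2** *If $n_-\ge2$, deciding whether a $\rho$-NF solution exists is NP-hard, even for affine objectives on $\{0,1\}^n$.*

**Proof** Take a SUBSET SUM instance with positive items $w_u$ and target $0<w_0<\sum_{u\ge1}w_u$. The function $X(z)=\sum_{u\ge1}w_uz_u-w_0$ takes both signs.

Choose two negative weights $\rho_j,\rho_k$. Put $a'_j=1/\rho_j$, $a'_k=-1/\rho_k$, and $a'_i=0$ otherwise. By (1), $\sum\rho_ia_i=0$ and $\sum\rho_ia_i^2<0$. For $c_i=M+a_iX$ we get

$$\delta(z,z')=-\frac{X(z)\,\bigl(X(z')-X(z)\bigr)}{M}\sum_{i=1}^d\frac{\rho_ia_i^2}{M+a_iX(z)}.$$

Let $M$ be a large enough constant multiple of $\max|X|$. Then the objectives are positive and the last sum is negative. So $\delta(z,z')$ has the sign of $X(z)(X(z')-X(z))$, and $z$ is $\rho$-NF exactly when $X(z)=0$. □

## 3 | ALGORITHMS FOR FINDING $\rho$-NF SOLUTIONS

The next proposition uses standard arguments. Bisection on the weight of a bi-objective fairness problem also appears in [18].

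**Proposition 3** *Consider the cut problem, or a tractable $\Gamma$-problem with $n_-=1$. Finding a $\rho$-NF solution is in PLS. It is polynomial if $n_+\le2$.*

**Proof** Define the successor of $x$ as a minimizer of $\delta(x,\cdot)$, which costs one weighted sum. By Lemma 1, it has a smaller value of $\Pi$ unless $x$ is $\rho$-NF. After scaling $\rho$ to integers, $\lfloor U^{2\sum|\rho_i|}\Pi\rfloor$ is an integer potential that preserves strict inequalities. Infeasible strings receive a larger potential and a fixed feasible successor. This proves membership in PLS.

Let $\rho_j$ be the negative weight. The ratio of a weighted sum to $c_j$ can be minimized in polynomial time by bisection on its value. If $\rho_a$ is the only positive weight, it suffices to minimize $c_a/c_j$.

Suppose that the positive weights are $\rho_a,\rho_b$. Put $P=c_a/c_j$, $Q=c_b/c_j$ and $\varphi=P/Q=c_a/c_b$. Dividing $\delta(x,y)$ by $c_j(y)/c_j(x)$ shows that $x$ is $\rho$-NF exactly when it minimizes $\rho_aP+\lambda\rho_bQ$ for $\lambda=\varphi(x)$.

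Let $x_\lambda$ be a minimizer for $\lambda>0$. If $\lambda<\mu$, the two optimality inequalities give $P(x_\lambda)\le P(x_\mu)$ and $Q(x_\lambda)\ge Q(x_\mu)$. Start from $[\lambda,\mu]=[1/U,U]$ and bisect while keeping

$$\lambda\le\varphi(x_\lambda)\le\varphi(x_\mu)\le\mu.$$

Once $\mu-\lambda<U^{-2}$, the two middle fractions are equal. The two solutions then have the same $P$ and $Q$. Hence $x_\lambda$ is optimal on all of $[\lambda,\mu]$, including at $\varphi(x_\lambda)$. □

For more objectives, we can still solve the languages without corners.

**Theorem 4** *If $\Gamma$ is tractable and defines no corner, the vertices of $\operatorname{conv}c(\mathcal X)$ can be listed in polynomial time, each with a corresponding solution. If $n_-=1$, one of these solutions is $\rho$-NF.*

**Proof** Let $\mathcal D_u$ and $R_{uv}$ be the projections of $\mathcal X$ on $u$ and on $(u,v)$. They can be computed by feasibility tests with lists. For $a\in\mathcal D_u$, let $R_{uv}(a)$ be the set of values of $v$ compatible with $a$.

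Two such sets $R_{uv}(a)$ and $R_{uv}(a')$ are equal or disjoint. Otherwise, restrict $u$ to $\{a,a'\}$, and restrict $v$ to one value in both sets and one value in exactly one of them. This gives a corner.

Call distinct variables $u,v$ *linked* if $R_{uv}\ne\mathcal D_u\times\mathcal D_v$. In that case the sets $R_{uv}(a)$ partition $\mathcal D_v$ into at least two parts.

We claim that two distinct variables $u,w$ linked to $v$ are linked to each other. Suppose not. Choose $a,a'$ with disjoint sets $R_{uv}(a),R_{uv}(a')$, and $b,b'$ with disjoint sets $R_{wv}(b),R_{wv}(b')$. Add the lists

$$x_u\in\{a,a'\},\qquad x_w\in\{b,b'\},\qquad x_v\notin R_{uv}(a)\cap R_{wv}(b).$$

The pair $(a,b)$ is now impossible. Each of the other three pairs extends to a solution of the original instance, and that solution satisfies the new list of $v$. We obtain a corner, a contradiction.

The variables therefore split into classes of pairwise linked variables. By the Baker-Pixley theorem, $\mathcal X$ is the product of its projections on the classes. For each class whose projection has more than one tuple, choose a variable, branch on its value, and treat each resulting relation on that class recursively. These relations are projections of feasible sets, so the same arguments apply. In each branch, every variable of the class loses a value. The recursion thus has depth at most $|\mathcal D|$ and polynomial size.

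A product corresponds to a Minkowski sum of outcome polytopes, and a branching to the convex hull of a union. In fixed dimension, both can be computed in time polynomial in the total number of input vertices [6]. Since the depth is constant, the whole computation is polynomial.

If $n_-=1$, choose a listed solution $x$ with the smallest $\Pi$. The affine function $\delta(x,\cdot)$ attains its minimum at a vertex. By Lemma 1, this minimum is nonnegative. □

## 4 | HARDNESS OF FINDING $\rho$-NF SOLUTIONS

### 4.1 | Stable states

We first replace the $\rho$-NF condition by a quadratic one. Let $m\in\{1,2\}$. Suppose that each element $z$ of a finite set has a *position* $X(z)\in\mathbb Q^m$ and an *energy* $E(z)\in\mathbb Q$. Its *height* is $G(z)=E(z)-\|X(z)\|^2$.

**Definition 4** [Stable element] An element $z$ is *stable* if, for all $z'$,

$$G(z')+\|X(z')-X(z)\|^2>G(z)-\tfrac14.$$

Assume $n_+\ge m+1$, and normalize $\sum_{i=1}^d|\rho_i|=1$. Choose $m+1$ indices in $\{0,\dots,d\}$ with positive weights. Take an $(m+1)\times m$ matrix whose columns are orthonormal and orthogonal to the vector $(\sqrt{\rho_i})$ on these indices. Let $a'_i$ be its row $i$ multiplied by $\sqrt{2/\rho_i}$, and let $a'_i=0$ for the other indices. Choose also $k\ge1$ with $\rho_k>0$, and put $b_k=1/\rho_k$ and $b_i=0$ for $i\ne k$. By (1),

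$$\sum_{i=1}^d\rho_ia_i=0,\qquad\sum_{i=1}^d\rho_ia_ia_i^T=2I,\qquad\sum_{i=1}^d\rho_ib_i=1.\tag{2}$$

**Lemma 5** *Let $\Lambda$ bound all values of $|a_i\cdot X|$ and $|b_iE|+1$, and let $M\ge400\Lambda^3$. Suppose that each $c_i$ is everywhere within $1/32$ of $M^2+Ma_i\cdot X+b_iE$. Then the objectives are positive and*

$$\Bigl|\,M^2\delta(z,z')-\bigl(G(z')-G(z)+\|X(z')-X(z)\|^2\bigr)\Bigr|<\tfrac14.\tag{3}$$

*In particular, every $\rho$-NF element is stable.*

**Proof** Write $c_i=M^2+M\xi_i+e_i$ with $\xi_i=a_i\cdot X$, so that $|\xi_i|,|e_i|\le\Lambda$. Functions below are evaluated at $z$, and $\Delta$ denotes the change from $z$ to $z'$.

The number $\tau=\xi_i/M+e_i/M^2$ satisfies $|\tau|\le2\Lambda/M\le1/2$, so $c_i>0$. From $1/(1+\tau)=1-\tau+\tau^2/(1+\tau)$ we obtain

$$M^2/c_i=1-\xi_i/M+r_i,\qquad |r_i|\le9\Lambda^2/M^2.$$

Since $|\Delta c_i|\le4M\Lambda$, it follows that

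$$\bigl|M^2\Delta c_i/c_i-(M\Delta\xi_i+\Delta e_i-\xi_i\Delta\xi_i)\bigr|\le 2\Lambda^2/M+36\Lambda^3/M<1/10.$$

Multiply by $\rho_i$ and sum. By (2), $\sum\rho_i\Delta\xi_i=0$ and $\sum\rho_i\xi_i\Delta\xi_i=2X\cdot\Delta X$, while $\sum\rho_i\Delta e_i$ is within $1/16$ of $\Delta E$. Finally, $\Delta E-2X\cdot\Delta X=\Delta G+\|\Delta X\|^2$. □

**Definition 5** [System] A *system* consists of Boolean variables, implications $z_u\le z_v$, an affine position $X$ and an admissible energy $E$. Here *admissible* means a polynomial of degree at most two in which every product of two distinct variables has a nonpositive coefficient. A *state* is a Boolean vector satisfying the implications.

**Lemma 6** *Assume $n_+\ge m+1$, and let $\Gamma$ define a corner. From a system one can construct in polynomial time a $\Gamma$-instance in which every $\rho$-NF solution gives a stable state with the same position. If all objectives are minimized, the same holds for the cut problem.*

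**Proof** Replace each implication $z_u\le z_v$ by the admissible energy term $\Omega z_u(1-z_v)$. Choose the integer $\Omega$, of polynomial bit length, so that every violating vector has height at least $G(0)+1+\max\|X(z)-X(z')\|^2$. Comparison with the zero vector shows that violating vectors are unstable. Thus a stable vector of the cube is a stable state.

For the $\Gamma$-problem, replace each product $z_uz_v$ by a variable $y_{uv}$ with $y_{uv}\le z_u$ and $y_{uv}\le z_v$, as in [20]. The energy can only increase, and it is unchanged when all $y_{uv}=z_uz_v$. So if $(z,y)$ is stable, then $z$ is stable.

Every constraint now joins a $y$-variable to a $z$-variable. Label the values on the two sides of a corner by 0 and 1 so that the missing pair is $(y,z)=(1,0)$. Impose these two-value lists, and implement each constraint by a copy of the instance defining the corner. The functions $X$ and $E$ ignore the auxiliary variables. Use the objectives of Lemma 5, with rational approximations of $a_i$ and $b_i$ of polynomial bit length. They are affine and positive on the cube for large $M$, so they can be written as sums of positive costs of single variables.

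For the cut problem, substitute instead $z_uz_v=(z_u+z_v-|z_u-z_v|)/2$. Since $b_i\ge0$, each objective takes the form

$$c_i(z)=w^i_{st}+\sum_u\bigl(w^i_{ut}z_u+w^i_{su}(1-z_u)\bigr)+\sum_{u<v}w^i_{uv}|z_u-z_v|$$

with nonnegative coefficients in both sums. The term $M^2$ makes $w^i_{st}$ positive for an $M$ of polynomial bit length. This expression is the capacity of the cut with source side $\{s\}\cup\{u:z_u=1\}$. In both cases Lemma 5 completes the proof. □

### 4.2 | Representing a parabola

The square of a number written in digits has positive cross terms, so it is not an admissible energy. We will represent the square on sparse sets of integers and then take a union of such sets.

**Lemma 7** *Given systems $1,\dots,h$, one can construct in polynomial time a system whose states are the disjoint union of their states, with the same positions and energies.*

**Proof** Add Boolean variables forming a chain $1=\eta_1\ge\eta_2\ge\dots\ge\eta_{h+1}=0$. Require $\eta_l\ge z\ge\eta_{l+1}$ for every variable $z$ of system $l$. Exactly one index $l$ has $(\eta_l,\eta_{l+1})=(1,0)$. That system is in an arbitrary state, the earlier ones are at $\mathbf 1$, and the later ones are at $\mathbf 0$. Put

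$$E=\sum_{l=1}^h\bigl(E_l(z^l)-\eta_{l+1}E_l(\mathbf 1)-(1-\eta_l)E_l(\mathbf 0)\bigr),$$

and define $X$ in the same way. Only the selected system contributes. □

Given $W\ge1$, let $N$ be its bit length and put

$$T=N+1,\qquad\gamma=4T,\qquad B=T\gamma.$$

Note that $\gamma^2=4B$. A *comb* is a set of the form

$$\Bigl\{a+\sum_{k=1}^{\ell}B^k\alpha_k:\ \alpha_k\in\{0,\dots,B-\gamma\}\Bigr\},\qquad a\in\mathbb Z,\quad0\le\ell\le N.$$

**Lemma 8** *The set $\{0,\dots,W\}$ is a union of combs that can be listed in time polynomial in $N$.*

**Proof** For $0\le j<T$, put $o_j=j\gamma\sum_{k=1}^NB^k$. Let $x\in\{0,\dots,W\}$ have digits $x_k$ in base $B$. For $1\le k\le N$, digit $k$ of $x+o_j$ is congruent modulo $B$ to $x_k+j\gamma$ or to $x_k+j\gamma+1$. It can exceed $B-\gamma$ only if

$$(x_k+j\gamma)\bmod B\in\{B-\gamma,\dots,B-1\}.$$

For each $k$ this holds for exactly one $j$. As $T>N$, some $j$ makes all digits $1,\dots,N$ of $x+o_j$ at most $B-\gamma$.

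For each $j$, split $\{o_j,\dots,o_j+W\}$ into maximal blocks of the form $\{hB^e,\dots,(h+1)B^e-1\}$. We have $e\le N$, and there are at most $2B$ blocks of each length. A block of length 1 is a comb. In a longer block, fix digit 0 and restrict digits $1,\dots,e-1$ to be at most $B-\gamma$. This gives $B$ combs. After translation by $-o_j$, all these combs lie in $\{0,\dots,W\}$, and the first paragraph shows that they cover it. □

For a comb, we encode two digit vectors $\alpha,\alpha'$ by the variables

$$p_{kr}=[\alpha_k\ge r],\qquad q_{kr}=[\alpha'_k<r],\qquad1\le r\le B-\gamma,$$

with implications $p_{k,r+1}\le p_{kr}$ and $q_{kr}\le q_{k,r+1}$. Let $x,x'$ be the two encoded members of the comb and $\bar x=(x+x')/2$. These are affine functions of the variables. Define

$$H=xx'+\tfrac12\sum_kB^{2k}(\alpha_k-\alpha'_k)^2.$$

**Lemma 9** *On states, $H$ equals an admissible polynomial. If $\alpha=\alpha'$, then $H=\bar x^2$. Otherwise $H\ge\bar x^2+1$.*

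**Proof** Up to affine terms,

$$H=\sum_{k\ne l}B^{k+l}\alpha_k\alpha'_l+\tfrac12\sum_kB^{2k}\bigl(\alpha_k^2+(\alpha'_k)^2\bigr).$$

The first sum is admissible because $\alpha_k=\sum_rp_{kr}$ and $\alpha'_l=\sum_r(1-q_{lr})$. The second is affine on states, because $\alpha_k^2=\sum_r(2r-1)p_{kr}$ and $(\alpha'_k)^2=\sum_r(2r-1)(1-q_{kr})$.

Put $\Delta_k=B^k(\alpha_k-\alpha'_k)$ and $\Delta_0=0$. Then

$$4(H-\bar x^2)=2\sum_k\Delta_k^2-\Bigl(\sum_k\Delta_k\Bigr)^2,$$

which vanishes if $\alpha=\alpha'$. Otherwise, let $k\ge1$ be the largest index with $\Delta_k\ne0$. Write $|\Delta_k|=uB^{k-1}$ and $|\Delta_{k-1}|=vB^{k-1}$. We have $u\ge B$ and $v\le B-\gamma$, and the remaining $|\Delta_l|$ sum to less than $B^{k-1}$. Since $u-v\ge\gamma$,

$$\begin{aligned}\frac{4(H-\bar x^2)}{B^{2k-2}}&\ge2u^2+2v^2-(u+v+1)^2=(u-v)^2-2(u-v)-4v-1\\&\ge\gamma^2-2\gamma-4(B-\gamma)-1=2\gamma-1\ge4.\qquad\square\end{aligned}$$

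We also need to evaluate circuits. Represent each wire by a pair of Boolean values, and call the pair *consistent* if they sum to 1. Its value is then its first member. The pairs $(p_{kr},q_{kr})$ are all consistent exactly when $\alpha=\alpha'$. The next lemma is proved in Appendix 1.

**Lemma 10** *For a circuit with NOT gates and at most $\kappa$ binary AND gates, one can construct in polynomial time an admissible polynomial $\Phi$ with $\Phi>-3^\kappa$ everywhere. When the input pairs are consistent, $\Phi=0$ if all gate pairs are consistent and correct, and $\Phi\ge1$ otherwise.*

### 4.3 | Three objectives

We encode a solution $v$ of LOCAL-OPT by a vertical line and by a horizontal line in the plane. A state can move along either line until it approaches the perpendicular line of $\sigma(v)$. It can switch to that line if $\sigma(v)$ has a smaller potential.

**Theorem 11** *For fixed $d\ge3$ and positive rational weights, finding a $\rho$-NF solution of the cut problem is PLS-complete. The same holds for every tractable $\Gamma$ that defines a corner, whenever $n_-=1$ and $n_+\ge3$.*

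**Proof** Membership follows from Proposition 3. Let $(\sigma,\pi,W)$ be an instance of LOCAL-OPT. By Lemma 6 with $m=2$, it suffices to build a system in which every stable state gives a solution of this instance.

*Construction.* Cover $\{0,\dots,W\}$ by combs, called *label combs*. For each of them, build a circuit that reads the variables $p_{kr}$ of a member $v$ and outputs $\pi(v)$, $\sigma(v)$ and $\sigma(v)^2$ in binary, using $n$ bits for $\sigma(v)$. Let $\kappa$ bound the number of AND gates in each circuit. Put

$$D=20\cdot3^\kappa W^3,\qquad L=D^2,\qquad Z=L^2W^2/D.$$

These integers have polynomial bit length and satisfy $D^2\le Z$ and $L^2=20\cdot3^\kappa ZW$. Now cover $\{0,\dots,LW\}$ by *track combs*, with their own base.

We define a system for each pair of a label comb and a track comb. It encodes two labels $v,v'$, with average $\bar v$ and polynomial $H_1$. It also encodes two track values $y,y'$, with average $\bar y$ and polynomial $H_2$. Finally, it contains the gate pairs of the circuit, with polynomial $\Phi$.

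Let $\hat\pi,\hat\sigma,\hat\tau$ be the three output numbers read from the first members of the output pairs. Let $\check\sigma$ be the output for $\sigma$ read from the complements of the second members. Put

$$X=(L\bar v,\ \bar y),$$

$$E=L^2H_1+\Bigl(1+\frac1D\Bigr)H_2+7ZW\,\Phi+3Z\hat\pi+\frac{L^2\hat\tau-L(\hat\sigma y+\check\sigma y')}{D}.$$

Both $\hat\sigma$ and $y$ increase with their variables, and both $\check\sigma$ and $y'$ decrease with theirs. Hence $E$ is admissible. Take also a copy of each system with the two coordinates of $X$ exchanged, which we call the other *orientation*. Form the union of all these systems by Lemma 7.

*Heights.* The height of a state is

$$G=L^2(H_1-\bar v^2)+\Bigl(1+\frac1D\Bigr)(H_2-\bar y^2)+7ZW\,\Phi+\Theta,$$

$$\Theta=3Z\hat\pi+\frac{\bar y^2+L^2\hat\tau-L(\hat\sigma y+\check\sigma y')}{D}.$$

Since $\hat\sigma,\check\sigma\in[0,W]$ and $y,y'\in[0,LW]$, we always have $\Theta\ge-2Z$. If $v=v'$ and all gates are correct, then $\Theta=g(v,\bar y)$, where

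$$g(v,y)=3Z\pi(v)+\frac{(y-L\sigma(v))^2}{D}\le3Z\pi(v)+Z\le4ZW.$$

Call a state *exact* if $v=v'$, $y=y'$ and all gates are correct. Its height is $g(v,y)$. By Lemma 8, there is an exact state for every pair of integers $0\le v\le W$ and $0\le y\le LW$, in each orientation.

*Stable states are exact.* In each case below we compare with an exact state of the same orientation.

- If $v\ne v'$, Lemmas 9 and 10 give $G\ge L^2-7\cdot3^\kappa ZW-2Z$. For the exact state $(\lceil\bar v\rceil,\lceil\bar y\rceil)$, height plus squared distance is at most $4ZW+L^2/4+1/4$. This is smaller than $G$ by at least $2ZW-1/4$.
- If $v=v'$ but some gate is inconsistent or wrong, then $G\ge7ZW-2Z\ge5ZW$. For the exact state $(v,\lceil\bar y\rceil)$, height plus squared distance is at most $4ZW+1/4$.
- If $v=v'$ and the gates are correct, but $y\ne y'$, then $G\ge g(v,\bar y)+1$. Round $\bar y$ to an integer in the direction of $L\sigma(v)$. This does not increase $g$, and the squared distance is at most $1/4$.

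In all three cases the state is unstable.

*Stable exact states solve LOCAL-OPT.* Consider such a state, say at position $(Lv,y)$, and put $r=|y-L\sigma(v)|$. If $r>D$, moving $y$ one unit towards $L\sigma(v)$ lowers the height by $(2r-1)/D>2$ at squared distance 1. Hence $r\le D$.

Suppose that $\pi(\sigma(v))\le\pi(v)-1$. Take the exact state of the other orientation with label $\sigma(v)$ and track value $Lv$. Its position is $(Lv,L\sigma(v))$, at squared distance $r^2\le Z$. Its height is at most $3Z\pi(v)-2Z$. The sum of the two is at most $g(v,y)-Z$, which contradicts stability. Thus $\pi(\sigma(v))\ge\pi(v)$. □

### 4.4 | Extreme solutions for two objectives

With two objectives, Proposition 3 finds one $\rho$-NF solution. The extreme solutions studied in [19] are harder.

**Theorem 12** *For two minimized objectives, finding a $\rho$-NF solution with the smallest value of $c_1$ is NP-hard for the cut problem and for every $\Gamma$ that defines a corner.*

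**Proof** Let $f:\{0,\dots,W\}\to\{0,1\}$ be given by a circuit. For each label comb, build a circuit for $f$ with at most $\kappa$ AND gates, and let $\omega$ be the first member of its output pair. Put $L=8\cdot3^\kappa(W+1)$, $Y=L(W+1)$ and $K=2Y+2$. Then $L^2\ge(3^\kappa+1)K$. Take the union of the following systems, with $m=1$:

- for each label comb, $X=L\bar v$ and $E=L^2H_1+K\Phi+1-K\omega$;
- for each comb in a cover of $\{0,\dots,Y\}$, $X=\bar y$ and $E=H_2-2\bar y$.

A state of the first kind with $v=v'$, correct gates and $f(v)=1$ has height $-2Y-1$ and position less than $Y$. Call it *accepting*. By Lemmas 9 and 10, every other state of the first kind has height at least 1. It is unstable, since a state of the second kind at the same integer position has height at most 0.

States of the second kind have height at least $-2Y$. If $y\ne y'$, the move to $\lceil\bar y\rceil$ shows instability. If $y=y'<Y$, so does the move to $y+1$.

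Apply Lemma 6 with $k=2$ and $a_1>0$, so that $c_1$ is an increasing function of $X$. If $f$ is unsatisfiable, every $\rho$-NF solution has position $Y$.

Suppose that $f$ is satisfiable. The products in $E$ have integer coefficients. Hence every solution of the instance built in Lemma 6 either has height $-2Y-1$ and gives an accepting state, or has height at least $-2Y$. Start at height $-2Y-1$ and take steps with $\delta<0$. By (3), each step raises the height by less than $1/4$, so the height never changes. By Lemma 1, we reach a $\rho$-NF solution, and its position is less than $Y$. The extreme solution therefore decides satisfiability. □

In particular, unless P = NP, Algorithm 1 of [19] has no polynomial bound on its number of iterations for cuts.

## 5 | EFFECT OF $\rho$ AND OF THE SELECTION RULE ON COMPLEXITY

### 5.1 | The classification

**Theorem 13** *Fix $\Gamma$, $d$ and nonzero rational weights $\rho_1,\dots,\rho_d$.*

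1. *If $n_-\ge2$, deciding the existence of a $\rho$-NF solution is NP-hard. It is NP-complete if $\Gamma$ is tractable.*
2. *If $n_-=1$, every feasible instance has a $\rho$-NF solution. Finding one is*
   - *NP-hard if $\Gamma$ is not tractable;*
   - *PLS-complete if $\Gamma$ is tractable, defines a corner, and $n_+\ge3$;*
   - *polynomial in all remaining cases.*

**Proof** Two-value lists give the Boolean cube, so Proposition 2 applies to every $\Gamma$. For tractable $\Gamma$, one weighted sum verifies a proposed solution. This proves the first statement.

Existence in the second statement is Lemma 1. If $\Gamma$ is not tractable, make $c_2,\dots,c_d$ constant. Let $c_1$ be the cost of a single-objective instance if $\rho_1>0$, and a large constant minus that cost otherwise. The $\rho$-NF solutions are then its optimal solutions. The other cases follow from Theorem 11, Proposition 3 and Theorem 4. □

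**Remark 1** The weights alone can change the complexity. Take Boolean implications, two minimized objectives and one maximized objective, with $\rho=(1,1,-r)$ for a rational $r>0$. Existence is NP-complete for $r<2$. Finding a solution is polynomial for $r=2$ and PLS-complete for $r>2$.

### 5.2 | Other selection rules

One could try to avoid Theorem 11 by extending the bi-objective definition in another way. Assume that all objectives are minimized. A *rule* assigns to every nonempty finite outcome set $S\subset\mathbb Q_{>0}^d$ a nonempty subset $F(S)$. We consider four properties.

- **Scale invariance.** $F$ commutes with multiplication of a coordinate by a positive rational.
- **Pairwise choice.** For $x\in S$, we have $x\in F(S)$ if and only if $x\in F(\{x,y\})$ for all $y\in S$.
- **Weighted-sum invariance.** If every nonnegative weighted sum has the same minimum on $S$ and $S'$, then $F(S)$ and $F(S')$ agree on $S\cap S'$.
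- **Weak efficiency.** If $y_i<x_i$ for all $i$, then $x\notin F(\{x,y\})$.

Here we allow real weights $\rho\ge0$ with sum 1. The proofs of Lemmas 1 and 5 remain valid for them. The rule that selects all $\rho$-NF outcomes has the four properties, directly from Definition 1.

**Theorem 14** *Let $F$ have the four properties.*

1. *There is a $\rho\ge0$ with sum 1 such that $F$ selects only $\rho$-NF outcomes. If $F$ commutes with permutations of the objectives, the weights can be taken equal.*
2. *Suppose that $\rho$ has at least three positive entries. If a polynomial algorithm finds, in every cut instance, a cut whose outcome is selected by $F$, then FP = PLS. The same holds for any $\Gamma$ that defines a corner.*

**Proof** Let $C=\{y:\mathbf 1\in F(\{\mathbf 1,y\})\}$. By the first two properties, $x\in F(S)$ exactly when $(y_i/x_i)_i\in C$ for all $y\in S$.

Suppose that a convex combination $y$ of points $y^1,\dots,y^h\in C$ has all coordinates below 1. We may take $y$ rational. The set $S=\{\mathbf 1,y^1,\dots,y^h\}$ satisfies $\mathbf 1\in F(S)$. Weighted-sum invariance gives $\mathbf 1\in F(S\cup\{y\})$, which contradicts pairwise choice and weak efficiency.

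Hence a hyperplane separates $\operatorname{conv}C$ from the open set $\{y:y_i<1\ \forall i\}$. Its normal can be scaled to a vector $\rho\ge0$ with sum 1 such that $\rho\cdot(y-\mathbf 1)\ge0$ on $C$. This is the $\rho$-NF condition. If $F$ is symmetric, so is $C$, and we may average $\rho$ over all permutations.

For the second statement, we run the reduction of Theorem 11, in which objectives of weight zero are constant. The only new point is that $\rho$ may be irrational. The coefficients $a_i,b_i$ can be chosen as smooth algebraic functions of the positive weights, and Lemma 5 needs them only to polynomially many bits. It therefore suffices to approximate each ratio $\theta=\rho_i/\rho_j$ of positive weights to that precision. The support of $\rho$ and an upper bound on $\theta$ are constants.

Run the assumed algorithm on an instance with the two outcomes $\mathbf 1$ and $y=\mathbf 1+\varepsilon\mathbf e_i-r\varepsilon\mathbf e_j$, where $r>0$ is bounded and $\varepsilon>0$ is small. A path with two edges, or one variable with two values, gives such an instance. If the algorithm returns $\mathbf 1$, the $\rho$-NF condition gives $\theta\ge r$. If it returns $y$, the condition gives

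$$\theta\le\frac{r(1+\varepsilon)}{1-r\varepsilon}=r+O(\varepsilon).$$

Bisection on $r$ determines $\theta$ within $O(\varepsilon)$, in time polynomial in $\log(1/\varepsilon)$. We can thus build the instance of Theorem 11, and one more call solves LOCAL-OPT. □

## 6 | CONCLUSION

We have determined the complexity of $\rho$-NF solutions for every fixed finite constraint language with lists and additive objectives, and for all fixed nonzero rational weights. For minimum cuts, finding one solution is polynomial with two objectives and PLS-complete with three. Unless FP = PLS, no symmetric rule with the four properties of Section 5.2 gives the efficient multi-objective concept sought in [19].

Large costs are needed for the PLS-hardness, since the improvement procedure of Lemma 1 stops within $U^d$ steps. The classification does not cover problems such as shortest paths and assignments, whose instances are not all the instances of one fixed language. The complexity of finding one $\rho$-NF solution for those problems with three objectives is not settled here.

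## APPENDIX

### Appendix 1: Proof of Lemma 10

We use two copies of Rosenberg's penalty for a product [21], [4], with geometrically decreasing gate weights as in [13].

**Proof** A NOT gate exchanges the members of a pair, and a constant is a fixed consistent pair. For an AND gate with input pairs $(a,a^*)$, $(b,b^*)$ and a new output pair $(z,z^*)$, put

$$\psi=\bigl[a(1-b^*)+z(3-2a-2b)\bigr]+\bigl[(1-a^*)b+(1-z^*)(2a^*+2b^*-1)\bigr].$$

This polynomial is admissible. Each bracket is at least $-1$, so $\psi\ge-2$.

If the input pairs are consistent, the brackets equal $ab+w(3-2a-2b)$ for $w=z$ and $w=1-z^*$, respectively. This expression is 0 if $w=ab$, and at least 1 otherwise. Hence $\psi=0$ if the output pair is consistent and correct, and $\psi\ge1$ otherwise.

Number the AND gates $1,\dots,h$ in topological order, where $h\le\kappa$, and put $\Phi=\sum_{i=1}^h3^{h-i}\psi_i$. Always $\Phi\ge-(3^h-1)>-3^\kappa$.

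Suppose that the circuit inputs are consistent. If all gates are consistent and correct, then $\Phi=0$. Otherwise, let $i$ be the first gate that is not. The earlier terms vanish and $\psi_i\ge1$, so

$$\Phi\ge3^{h-i}-2\sum_{j>i}3^{h-j}=1.\qquad\square$$
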